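# The Deterministic Broadcast Channel at Fixed Error Probability: Expansions with Bounded Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Chen, and Poor recently expressed the capacity region of a two-receiver deterministic broadcast channel (det-BC) through the degree sequences of a bipartite graph. A capacity region locates the optimal log message sizes at blocklength $n$ to within $o(n)$. In this paper, we obtain formulas accurate to $O(1)$, for finite alphabets, private messages, and any fixed average error probability in $(0,1)$. For two receivers, we describe the entire region to this accuracy by the degree sequences alone. For any number of receivers and any fixed positive weights, we expand the largest weighted sum of log message sizes with bounded remainder. The coefficient of $n$ is a nested partition function of hypergraph degrees, there is no $\sqrt n$ term, and the remaining coefficients are weighted dimensions of spaces of information densities. When some weights coincide, terms in $\ln\ln n$, $\ln\ln\ln n$, and so on can follow the $\ln n$ term, and we construct channels in which this continues to any prescribed depth. For zero-error codes, the same formulas hold to within $O(\ln n)$.

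**Index Terms.** Deterministic broadcast channel, hypergraph, degree sequence, finite-blocklength coding, third-order asymptotics, submodular function.

## I. Introduction

In a broadcast channel [1], one transmitter sends separate messages to several receivers. The general two-receiver problem has seen recent progress. Huang, Liu, and Liu [2] showed that Marton's inner bound can be strictly suboptimal, and Salek and Smith [3] characterized the capacity region using auxiliary variables of unbounded cardinality.

In a deterministic broadcast channel (det-BC), every output is a function of the input. Gelfand [4] solved the Blackwell channel. Marton [5] and Pinsker [6] then found the capacity region of all det-BCs, the latter for any number of receivers, as a union over input distributions. Qiu, Chen, and Poor [7] evaluated this union for two receivers. With $d_{Y,y}$ and $d_{Z,z}$ denoting the numbers of inequivalent inputs that produce the outputs $y$ and $z$, put

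$$c_Y(t)=\ln\sum_y d_{Y,y}^{\,t},\qquad c_Z(t)=\ln\sum_z d_{Z,z}^{\,t}.$$

Their main result [7, Theorem 1 and Lemma 11] is that the capacity region consists of the nonnegative pairs with

$$tR_1+R_2\le c_Z(t),\qquad R_1+tR_2\le c_Y(t)\qquad\text{for all }t\in[0,1].\tag{1}$$

Their treatment of finite blocklengths is an integer program, which they solve for $n\le4$.

Beyond first order, one-shot and second-order inner bounds for broadcast channels are given in [8]–[10], and Tan [11] found the second-order region of the scalar Gaussian channel. For the related Slepian–Wolf problem, Chen, Effros, and Kostina [12] obtained the third-order term. Two nonasymptotic results are closest to ours. Fawzi and Fermé [13] approximate the best success probability of a two-receiver det-BC within the factor $(1-e^{-1})^2$. Liu, Yassaee, and Verdú [14] prove sharp multivariate covering lemmas. We know of no earlier determination of the $\ln n$ term for general det-BCs, even with two receivers.

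This paper strengthens (1) in both its accuracy and the number of receivers. Alphabets are finite, messages are private, and, except in the last item, the average error probability $\epsilon\in(0,1)$ is fixed.

- **Two-receiver region:** An explicit logarithmic correction to (1) describes all achievable pairs $(\ln M_1,\ln M_2)$ to within a constant, uniformly in the blocklength and along the boundary (Theorem 1).
- **Any number of receivers:** For every det-BC and all fixed positive weights, we determine the largest value of $\sum_k\lambda_k\ln M_k$ up to $O(1)$, with no nondegeneracy assumption (Theorem 2).
- **Iterated logarithms:** For each $m\ge2$, we give a det-BC with $2m$ receivers and weights for which the first $m$ iterated logarithms of $n$ all have nonzero coefficients (Theorem 3).
- **Zero-error codes:** The same formulas hold with a loss of at most $\ln n+O(1)$ per receiver. For the Blackwell channel and similar channels, we remove this loss at each fixed interior slope of the curved boundary (Theorem 4). The zero-error $\ln n$ term of a general det-BC is not determined here.

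Section II states the main results, and Section III develops the tools. Section IV proves Theorems 1 and 2. Section V treats iterated logarithms and zero-error codes, and Section VI concludes.

## II. Preliminaries and Main Results

### A. Hypergraph Model

A det-BC with $K$ receivers consists of a finite input alphabet $\mathcal X$ and surjections $y_k:\mathcal X\to\mathcal Y_k$ for $k\in[K]=\{1,\dots,K\}$. For $S\subseteq[K]$, write $y_S=(y_k)_{k\in S}$. We identify inputs that agree at all receivers, so $\mathcal X$ is the edge set of a $K$-partite hypergraph.

An $(n,M_1,\dots,M_K,\epsilon)$ code has an encoder $\prod_k[M_k]\to\mathcal X^n$ and decoders $\mathcal Y_k^n\to[M_k]$. The fraction of message tuples for which some decoder errs must be at most $\epsilon$.

For $a\in\mathbb R^K$, put $a(S)=\sum_{k\in S}a_k$. The maps $y_S$ act letter by letter on sequences. A function $\phi:\mathcal X\to\mathbb R$ is extended by $\phi(\mathbf x)=\sum_{i=1}^n\phi(x_i)$. We write $\ln^{(l)}$ for the $l$-fold iterated logarithm. Constants may depend on the channel, on $\epsilon$, and on the weights when these are fixed. They never depend on $n$ or on the code.

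### B. The Two-Receiver Region

As in [7], receivers 1 and 2 observe $Y$ and $Z$. Let $\nu_Z=0$ if all the degrees $d_{Z,z}$ are equal, and $\nu_Z=1$ otherwise. Put

$$\psi_Z(t)=n\,c_Z(t)-\nu_Z\ln\bigl(1+t(1-t)\sqrt n\bigr),$$

and define $\nu_Y$ and $\psi_Y$ in the same way.

**Definition 1.** For $\gamma\ge0$, let $\tilde{\mathcal C}_n(\gamma)$ be the set of $(a_1,a_2)\in\mathbb R_{\ge0}^2$ such that

$$ta_1+a_2\le\psi_Z(t)+\gamma,\qquad a_1+ta_2\le\psi_Y(t)+\gamma\qquad\text{for all }t\in[0,1].$$

**Theorem 1.** For every two-receiver det-BC and every $\epsilon\in(0,1)$, there is a constant $C$ such that the following hold for all $n\ge1$.

1. Every $(n,M_1,M_2,\epsilon)$ code satisfies $(\ln M_1,\ln M_2)\in\tilde{\mathcal C}_n(C)$.
2. For every $\gamma\ge0$ and $a\in\tilde{\mathcal C}_n(\gamma)$, there is an $(n,M_1,M_2,\epsilon)$ code with $\ln M_k\ge a_k-\gamma-C$ for $k=1,2$. There is also a zero-error code with $\ln M_k\ge a_k-\gamma-C-\ln n$.

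Dividing by $n$ recovers (1).

### C. Any Number of Receivers

Order the receivers so that $\lambda_1\ge\dots\ge\lambda_K>0$, and put $\lambda_{K+1}=0$. Let $W_n(\lambda,\epsilon)$ be the maximum of $\sum_k\lambda_k\ln M_k$ over all $(n,M_1,\dots,M_K,\epsilon)$ codes. Positivity of the weights is no restriction: a receiver of weight zero can be deleted after fixing its best message.

**Definition 2 (Nested Partition Function).** A *prefix* of length $k$ is a value of $y_{[k]}$. Put $\Xi(v)=1$ for prefixes of length $K$. For a prefix $v$ of length $k-1$, put

$$\Xi(v)=\sum_{y:\ vy\text{ is a prefix}}\Xi(vy)^{\lambda_{k+1}/\lambda_k},\qquad P(y\mid v)=\frac{\Xi(vy)^{\lambda_{k+1}/\lambda_k}}{\Xi(v)}.$$

Finally, let $\Phi=\lambda_1\ln\Xi(\emptyset)$.

Thus $\Xi(v)$ is the degree of $v$ when $v$ has length $K-1$. The conditional probabilities define a distribution $P$ of full support on $\mathcal X$. For $X\sim P$ and $Y_S=y_S(X)$, write

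$$h_S(x)=-\ln P\bigl(Y_S=y_S(x)\bigr),\qquad H(S)=\mathbb E\,h_S(X).$$

The lower-order coefficients come from a finite sequence of linear programs. The *level sets* are the sets $[k]$ with $\lambda_k>\lambda_{k+1}$. A family $\mathcal L\subseteq2^{[K]}$ is *admissible* if it contains $\emptyset$ and all level sets and is closed under union and intersection. For a submodular function $f$ on such a family, with $f(\emptyset)=0$, consider

$$\text{maximize }\lambda\cdot\alpha\ \text{ over }\alpha\in\mathbb R^K,\quad\text{subject to }\alpha(S)\le f(S)\text{ for all }S\in\mathcal L.\tag{2}$$

Let $\mathcal T(\mathcal L,f)$ be the family of sets whose constraint is an equality at every optimal solution.

**Definition 3 (Rank Sequence).** Work in the space of real functions on $\mathcal X$ modulo constants. Let $\mathcal F_S$ be the subspace of functions of $y_S$. Starting from $\mathcal L_1=\mathcal T(2^{[K]},H)$, define for $l\ge1$

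$$V_l=\operatorname{span}\{h_S:S\in\mathcal L_l\},\qquad r_l(S)=\dim(V_l\cap\mathcal F_S),$$

$$\kappa_l=\sum_{k=1}^K(\lambda_k-\lambda_{k+1})\,r_l([k]),\qquad \mathcal L_{l+1}=\mathcal T(\mathcal L_l,-r_l).$$

Let $D$ be the least index with $\mathcal L_{D+1}=\mathcal L_D$.

Lemmas 2 and 3 below show that each step is well defined. The families $\mathcal L_l$ decrease, so $D$ is finite and $\kappa_1\ge\kappa_2\ge\dots\ge0$.

**Theorem 2.** Fix a det-BC with $K$ receivers, weights $\lambda_1\ge\dots\ge\lambda_K>0$, and $\epsilon\in(0,1)$. As $n\to\infty$,

$$W_n(\lambda,\epsilon)=n\Phi-\frac{\kappa_1}{2}\ln n+\sum_{l=2}^{D}(\kappa_{l-1}-\kappa_l)\ln^{(l)}n+O(1).\tag{3}$$

Moreover, $0\le W_n(\lambda,\epsilon)-W_n(\lambda,0)\le(\sum_k\lambda_k)\ln n+O(1)$.

### D. Special Cases and Consequences

Throughout this subsection, $\epsilon\in(0,1)$ is fixed.

**Corollary 1 (Degree Sequences Suffice).** Suppose two two-receiver det-BCs have the same degree sequences. For every $(n,M_1,M_2,\epsilon)$ code for the first, there is an $(n,M_1',M_2',\epsilon)$ code for the second with $\ln M_k'\ge\ln M_k-O(1)$.

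*Proof.* The channels have the same regions $\tilde{\mathcal C}_n(\gamma)$. Apply part 1 of Theorem 1 to the first and part 2 to the second. ∎

**Corollary 2 (Distinct Weights).** If the weights are distinct, then

$$W_n(\lambda,\epsilon)=n\Phi-\tfrac12\kappa_1\ln n+O(1).$$

Suppose also that, for each $k<K$, the distribution $P(\cdot\mid v)$ is nonuniform on its support for some prefix $v$ of length $k-1$. Then $\kappa_1=\lambda_1+\dots+\lambda_{K-1}$.

*Proof.* Every $[k]$ is a level set. By Lemma 3(b), each $V_l$ is spanned by $\eta_k=h_{[k]}-h_{[k-1]}$ for $k<K$, so all the $\kappa_l$ are equal. The additional hypothesis says that $\eta_k\in\mathcal F_{[k]}\setminus\mathcal F_{[k-1]}$ for $k<K$. Hence $r_1([k])=\min\{k,K-1\}$. ∎

**Corollary 3 (Sum Rate).** For every det-BC, the maximum of $\sum_k\ln M_k$ is $n\ln|\mathcal X|+O(1)$.

*Proof.* With unit weights, $P$ is uniform and $\Phi=\ln|\mathcal X|$. If $S\in\mathcal L_1$, then $Y_S$ and $Y_{[K]\setminus S}$ are independent by Lemma 2(d). Both are therefore uniform, so $h_S$ is constant. Thus $V_1=0$. ∎

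**Example 1 (Blackwell Channel).** Both degree sequences are $\{1,2\}$. For fixed $t\in(0,1)$,

$$\max\,(t\ln M_1+\ln M_2)=n\ln(1+2^t)-\tfrac12\ln n+O(1).\tag{4}$$

At $t=1$, the maximum is $n\ln3+O(1)$. The correction in $\psi_Z$ interpolates between these two behaviors.

## III. Combinatorial Framework

We first reduce coding to a problem about min-entropies. We then study the programs (2) and estimate the probability that several information densities lie in prescribed windows.

### A. Codes and Min-Entropies

For a distribution $Q$ on $\mathcal X^n$, put $H_\infty^Q(S)=-\ln\max_{\mathbf v}Q(y_S=\mathbf v)$. Part (b) of the next lemma is a variant of the weighted covering argument of [14], proved here with Janson's inequality.

**Lemma 1.**

(a) For every $(n,M_1,\dots,M_K,\epsilon)$ code with $\epsilon<1$, there is a distribution $Q$ with
$$\sum_{k\in S}\ln M_k\le H^Q_\infty(S)-\ln(1-\epsilon)\qquad\text{for all }S.$$

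(b) Suppose $a\in\mathbb R^K$, $\gamma\ge0$, and $a(S)\le H^Q_\infty(S)+\gamma$ for all $S$. For every $L\ge1$, there is a code with error probability at most $e^{-L}$ and
$$\ln M_k\ge a_k-\gamma-\ln(2^{K+1}L)\qquad\text{for all }k.$$
For $L=1+n\ln|\mathcal X|$, this code has zero error.

*Proof.* Write $M_S=\prod_{k\in S}M_k$.

(a) Let $Q$ be the law of the codeword of a uniformly chosen, correctly decoded message tuple. There are at least $(1-\epsilon)M_{[K]}$ such tuples. A value of $y_S$ determines their messages in $S$, so it arises from at most $M_{[K]}/M_S$ of them.

(b) Put $M_k=\max\{1,\lfloor e^{a_k-\gamma}/(2^KL)\rfloor\}$, which satisfies the stated lower bound. Let $J=\{k:M_k\ge2\}$. We may assume $J\ne\emptyset$. Then

$$M_S\,e^{-H_\infty^Q(S)}\le(2^KL)^{-1}\qquad\text{for }\emptyset\ne S\subseteq J.\tag{5}$$

We use Janson's inequality [15, Theorem 2.18]. Let $R$ be a random subset of a finite set with independent memberships, and let $I_i$ indicate that a fixed nonempty set $A_i$ is contained in $R$. Then

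$$\Pr\{\text{all }I_i=0\}\le\exp\left(-\frac{(\sum_i\mathbb EI_i)^2}{\sum_{(i,j):\,A_i\cap A_j\ne\emptyset}\mathbb EI_iI_j}\right),$$

where the pairs are ordered and include $i=j$. A set may be repeated, by giving each copy a private element of probability one. Since the ratio is homogeneous and continuous in the multiplicities, the inequality also holds with nonnegative real weights on the sets.

For $k\in J$, let decoder $k$ assign an independent uniform message to each output sequence. Fix a message tuple, and let $R$ consist of the outputs assigned their receiver's message in this tuple. Give $\mathbf x$ the set $\{(k,y_k(\mathbf x)):k\in J\}$ and the weight $Q(\mathbf x)$.

Then $\mathbb EI_{\mathbf x}=1/M_J$. Also, $\mathbb EI_{\mathbf x}I_{\mathbf x'}=M_S/M_J^2$, where $S$ is the set of receivers in $J$ at which $\mathbf x$ and $\mathbf x'$ agree. Two independent samples from $Q$ agree on $S$ with probability at most $e^{-H^Q_\infty(S)}$. By (5), the ratio in Janson's inequality is at least $L$.

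Hence, for some choice of decoders, at most a fraction $e^{-L}$ of the tuples lack an input that decodes to them. The encoder sends such an input whenever one exists. Finally, (5) gives $M_J\le|\mathcal X|^n$, so the last choice of $L$ leaves fewer than one bad tuple. ∎

### B. Tight Sets

The next lemma collects standard consequences of Edmonds' greedy algorithm [16] and linear programming duality.

**Lemma 2.** Let $\mathcal L$ be admissible, let $f$ be submodular on $\mathcal L$ with $f(\emptyset)=0$, and put $\mathcal T=\mathcal T(\mathcal L,f)$.

(a) The value of (2) is $\sum_k(\lambda_k-\lambda_{k+1})f([k])$, where only level sets contribute. If $f$ is modular, some $\alpha$ satisfies $\alpha(S)=f(S)$ on all of $\mathcal L$.

(b) The family $\mathcal T$ is admissible, and $f$ is modular on it.

(c) Some optimal $\alpha$ has $\alpha(S)<f(S)$ for every $S\in\mathcal L\setminus\mathcal T$. There are also numbers $\mu_S>0$, for nonempty $S\in\mathcal T$, with $\sum_{S\ni k}\mu_S=\lambda_k$ for all $k$.

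(d) Let $B$ be the smallest level set. If $S\subseteq B$ and both $S$ and $B\setminus S$ lie in $\mathcal L$, then $S\in\mathcal T$ if and only if $f(S)+f(B\setminus S)=f(B)$.

*Proof.* (a) Take a maximal chain $\emptyset=U_0\subset\dots\subset U_p=[K]$ in $\mathcal L$ through the level sets, and choose $\alpha$ with $\alpha(U_i)=f(U_i)$ for all $i$. Let $S\in\mathcal L$. By maximality, $U_{i-1}\cup(S\cap U_i)$ equals $U_{i-1}$ or $U_i$. Thus $S$ either misses or contains $U_i\setminus U_{i-1}$. In the latter case, submodularity gives

$$f(S\cap U_i)-f(S\cap U_{i-1})\ge f(U_i)-f(U_{i-1}).$$

Summing yields $f(S)\ge\alpha(S)$, with equality if $f$ is modular. Since $\lambda\cdot\alpha=\sum_k(\lambda_k-\lambda_{k+1})\alpha([k])$, the optimal solutions are exactly the feasible points that are tight on all level sets.

(b) If $S$ and $T$ are tight at a feasible $\alpha$, then

$$f(S)+f(T)=\alpha(S\cup T)+\alpha(S\cap T)\le f(S\cup T)+f(S\cap T)\le f(S)+f(T).$$

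Both inequalities are therefore equalities.

(c) By the Goldman–Tucker theorem [17], a solvable linear program has optimal primal and dual solutions in which, for each constraint, exactly one of the slack and the multiplier is positive. Apply this to the constraints with $S\neq\emptyset$. By complementary slackness, those with positive multipliers are exactly those in $\mathcal T$.

(d) If the equality holds, tightness of $B$ forces tightness of $S$. Conversely, a maximal chain through $B\setminus S$ and the level sets gives an optimal $\alpha$ with $\alpha(S)=f(B)-f(B\setminus S)$. ∎

**Lemma 3.**

(a) For every $x\in\mathcal X$, we have $\sum_k(\lambda_k-\lambda_{k+1})h_{[k]}(x)=\Phi$.

(b) There are functions $\eta_1,\dots,\eta_K$ on $\mathcal X$ such that $h_S=\sum_{k\in S}\eta_k$ for all $S\in\mathcal L_1$, and $\sum_k\lambda_k\eta_k\equiv\Phi$.

(c) For any subspace $V$, the function $S\mapsto-\dim(V\cap\mathcal F_S)$ is submodular on $\mathcal L_1$.

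*Proof.* (a) If $v_0,\dots,v_K$ are the prefixes of $x$, then

$$\lambda_k\bigl(h_{[k]}(x)-h_{[k-1]}(x)\bigr)=\lambda_k\ln\Xi(v_{k-1})-\lambda_{k+1}\ln\Xi(v_k).$$

Summing over $k$ gives the identity.

(b) Let $S,T\in\mathcal L_1$. By Lemma 2(b), $I(Y_S;Y_T\mid Y_{S\cap T})=0$. Hence $h_S+h_T=h_{S\cup T}+h_{S\cap T}$ at every $x$. Apply Lemma 2(a) to the modular function $S\mapsto h_S(x)$ to obtain $\eta(x)$. The second assertion follows from (a).

(c) A function of $Y_S$ that is also a function of $Y_T$ is conditionally independent of itself given $Y_{S\cap T}$. Since $P$ has full support, this gives $\mathcal F_S\cap\mathcal F_T=\mathcal F_{S\cap T}$. The spaces $V\cap\mathcal F_S$ and $V\cap\mathcal F_T$ therefore intersect in $V\cap\mathcal F_{S\cap T}$, and their sum lies in $V\cap\mathcal F_{S\cup T}$. Comparing dimensions proves the claim. ∎

### C. Probabilities of Windows

Let $\mathbf X\sim P^n$ and $\mathbf Y_S=y_S(\mathbf X)$. Call a value $\mathbf v$ of $\mathbf Y_S$ *regular* if each letter $v$ occurs in it at least $nP(Y_S=v)/2$ times. We need a standard type of anti-concentration bound. For $S=\emptyset$, the conditioning in it is vacuous.

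**Lemma 4.** Suppose no nontrivial linear combination of $\phi_1,\dots,\phi_p:\mathcal X\to\mathbb R$ is a function of $y_S$. Then, uniformly over regular $\mathbf v$ and intervals $J_j$ of lengths $u_j\ge1$,

$$\Pr\{\phi_j(\mathbf X)\in J_j\text{ for all }j\mid\mathbf Y_S=\mathbf v\}=O\Bigl(\prod_{j=1}^p\frac{u_j}{\sqrt n}\Bigr).$$

*Proof.* Write $\boldsymbol\phi=(\phi_1,\dots,\phi_p)$. By hypothesis, there are pairs $(x_j,x_j')$ with $y_S(x_j)=y_S(x_j')$ whose differences $\boldsymbol\phi(x_j)-\boldsymbol\phi(x_j')$ form a basis of $\mathbb R^p$. By regularity, we can choose disjoint sets $I_1,\dots,I_p$ of $\Omega(n)$ positions such that $v_i=y_S(x_j)$ for $i\in I_j$.

Given $\mathbf Y_S=\mathbf v$, the letters $X_i$ are independent. Call $i\in I_j$ *free* if $X_i\in\{x_j,x_j'\}$. Outside an event of exponentially small probability, every $I_j$ has $\Omega(n)$ free positions.

Condition on the set of free positions and on all other letters. Then $\boldsymbol\phi(\mathbf X)$ is a fixed vector plus $\sum_j\beta_j(\boldsymbol\phi(x_j)-\boldsymbol\phi(x_j'))$. Here the $\beta_j$ are independent binomial variables with $\Omega(n)$ trials and fixed parameters in $(0,1)$. A unit cube contains $O(1)$ of the possible values, each of probability $O(n^{-p/2})$. Covering $\prod_jJ_j$ by unit cubes completes the proof. ∎

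Fix a norm on $V_1$. We say that $E\subseteq\mathcal X^n$ has *widths* $(u_1,\dots,u_s)$, where all $u_l\ge1$, if for each $l\le s$ every $\phi\in V_l$ varies by $O(u_l\|\phi\|)$ on $E$.

**Lemma 5.** Suppose $E$ has widths $(u_1,\dots,u_s)$. Put $u_0=\sqrt n$ and

$$\Gamma(S)=\prod_{l=1}^s(u_l/u_{l-1})^{r_l(S)}.$$

Then, for every $S\subseteq[K]$ and every regular $\mathbf v$,

$$\Pr\{\mathbf Y_S\in y_S(E)\}=O\bigl(\Gamma(S)\bigr),\tag{6}$$

$$\Pr\{\mathbf X\in E\mid\mathbf Y_S=\mathbf v\}=O\bigl(\Gamma([K])/\Gamma(S)\bigr).\tag{7}$$

*Proof.* Choose a basis of $V_s\cap\mathcal F_S$ and extend it successively to bases of $V_{s-1}\cap\mathcal F_S,\dots,V_1\cap\mathcal F_S$. These are functions of $y_S$. The event in (6) therefore confines each function added at stage $l$ to an interval of length $O(u_l)$. Lemma 4 without conditioning bounds its probability by a constant times

$$(u_s/u_0)^{r_s(S)}\prod_{l<s}(u_l/u_0)^{r_l(S)-r_{l+1}(S)}=\Gamma(S).$$

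For (7), choose functions from $V_s,V_{s-1},\dots,V_1$ that successively form bases of the images of these spaces modulo $\mathcal F_S$. The image of $V_l$ has dimension $r_l([K])-r_l(S)$. Apply Lemma 4 with conditioning and repeat the same calculation. ∎

## IV. Derivation of the Main Results

### A. Two Receivers

For $t\in[0,1]$, let $P_t(x)=d_{Z,z(x)}^{\,t-1}e^{-c_Z(t)}$ be the boundary-achieving distribution of [7]. We combine it with local estimates, in the manner of Bahadur and Ranga Rao [18].

Write $d_{\mathbf z}=\prod_id_{Z,z_i}$. Under $P_t^n$, the output $\mathbf z$ has probability $d_{\mathbf z}^te^{-nc_Z(t)}$. The variable $\ln d_{\mathbf Z}$ is an i.i.d. sum with mean $nc_Z'(t)=nH(Y|Z)$ and variance $nc_Z''(t)$.

If $\nu_Z=1$, then $c_Z''$ is bounded above and away from zero on $[0,1]$. By the Berry–Esseen theorem, the distribution function of $\ln d_{\mathbf Z}$ is then within $O(n^{-1/2})$ of the Gaussian one with the same mean and variance, uniformly in $t$. This has two consequences, both uniform in $t$.

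- **(B1)** Every unit interval has probability $O(n^{-1/2})$.
- **(B2)** For a sufficiently large constant $A$, all large $n$, and $1\le u\le\sqrt n$, each interval of length $Au$ with the mean as an endpoint has probability $\Omega(u/\sqrt n)$.

*Proof of Theorem 1.*

**Achievability.** By Lemma 1(b), it suffices to find $Q$ with $a(S)\le H_\infty^Q(S)+\gamma+O(1)$ for all $S$. We may assume that $n$ is large, since the trivial code handles bounded $n$ after enlarging $C$. If the bipartite graph is complete, the uniform distribution works, by the constraints at $t=0$.

Otherwise, $Y$ and $Z$ are dependent under every input law of full support. By compactness, $I(Y;Z)\ge I_0>0$ under all $P_t$. In this proof, $h_X$, $h_Y$, and $h_Z$ denote the negative log probabilities of the input and output sequences under $P_t^n$.

*Case 1: $a_1\le nc_Z'(1)$.* Take $t=0$ if $a_1\le nc_Z'(0)$, and otherwise choose $t$ with $a_1=nc_Z'(t)$. Put

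$$a_1^*=nc_Z'(t),\qquad a_2^*=\psi_Z(t)-ta_1^*.$$

Then $a_1\le a_1^*$ and $a_2\le a_2^*+\gamma$. With $\xi=\ln d_{\mathbf Z}-a_1^*$, we have

$$h_Z=nc_Z(t)-ta_1^*-t\xi,\qquad h_X=nc_Z(t)+(1-t)a_1^*+(1-t)\xi.$$

Let $u=\min\{\sqrt n,\,1/(t(1-t))\}$. Take $J=[0,Au]$ if $t\le1/2$, and $J=[-Au,0]$ otherwise. For $\xi\in J$, both $-t\xi$ and $(1-t)\xi$ are at least $-2A$. Define

$$E=\{\xi\in J\}\cap\{h_Y\ge nH(Y)-nI_0/2\}.$$

By Hoeffding's inequality, the second event fails with exponentially small probability, uniformly in $t$. If $\nu_Z=0$, then $\xi=0$, and otherwise (B2) applies. Thus

$$P_t^n(E)=\Omega\bigl((1+t(1-t)\sqrt n)^{-\nu_Z}\bigr).$$

Conditioning on $E$ multiplies probabilities by at most $1/P_t^n(E)$. For $Q=P_t^n(\cdot\mid E)$, we therefore obtain

$$H_\infty^Q(\{2\})\ge a_2^*-O(1),\qquad H_\infty^Q(\{1,2\})\ge a_1^*+a_2^*-O(1),$$

$$H_\infty^Q(\{1\})\ge nH(Y)-nI_0/2-O(\ln n)\ge nH(Y|Z)=a_1^*.$$

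*Case 2: $a_2\le nc_Y'(1)$.* Exchange the receivers.

*Case 3: neither condition holds.* Use the uniform law $P_1$. Then $a_1>nH(Y|Z)$, $a_2>nH(Z|Y)$, and $a_1+a_2\le n\ln|\mathcal X|+\gamma$. Decrease the two coordinates by at most $\gamma$ in total so that

$$a_1\ge nH(Y|Z),\qquad a_2\ge nH(Z|Y),\qquad a_1+a_2\le n\ln|\mathcal X|.$$

The differences $nH(Y)-a_1$ and $nH(Z)-a_2$ are now nonnegative, and their sum is at least $nI_0$. One of the events $\{h_Y\ge a_1\}$ and $\{h_Z\ge a_2\}$ therefore has probability $1-o(1)$. The other has probability at least $1/2-o(1)$, by the central limit theorem or trivially if the variance is zero. Conditioning on their intersection gives the required $Q$.

**Converse.** Take $Q$ from Lemma 1(a). The bounds for $S=\{2\}$ and $S=\{1,2\}$ give $(1-\epsilon)M_2Q(\mathbf z)\le\min\{1,d_{\mathbf z}/M_1\}$. Sum over $\mathbf z$, and now put $\xi=\ln(d_{\mathbf Z}/M_1)$. For every $t\in[0,1]$,

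$$(1-\epsilon)M_2\le\sum_{\mathbf z}\min\Bigl\{1,\frac{d_{\mathbf z}}{M_1}\Bigr\}=e^{nc_Z(t)}M_1^{-t}\,\mathbb E_{P_t^n}\min\{e^{-t\xi},e^{(1-t)\xi}\}.$$

For $\epsilon=0$, the first inequality is the counting bound used in [7, Lemma 9].

The expectation is at most $1$. If $\nu_Z=1$ and $0<t<1$, summing (B1) over unit intervals also bounds it by

$$O(n^{-1/2})\sum_{j\ge0}\bigl(e^{-tj}+e^{-(1-t)j}\bigr)=O\Bigl(\frac1{t(1-t)\sqrt n}\Bigr).$$

It is thus $O\bigl((1+t(1-t)\sqrt n)^{-\nu_Z}\bigr)$, uniformly in $t$. This proves $t\ln M_1+\ln M_2\le\psi_Z(t)+O(1)$. The other family of inequalities follows by symmetry. ∎

### B. Any Number of Receivers

Take $n$ large and introduce the decreasing scales

$$w_0=\sqrt n,\qquad w_l=\ln w_{l-1}\quad(1\le l<D),\qquad w_D=1.$$

Put $\theta_l=\ln(w_{l-1}/w_l)$ for $1\le l\le D$. For $1\le l<D$, we have

$$\theta_l=(1+o(1))w_l,\qquad \theta_j=o(w_l)\quad\text{for }j>l,\tag{8}$$

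and $\ln w_l=\ln^{(l+1)}n+O(1)$. The right side of (3) is therefore $\Lambda_n+O(1)$, where

$$\Lambda_n=n\Phi-\sum_{l=1}^D\kappa_l\theta_l.$$

Let $\alpha_0$ be a solution given by Lemma 2(c) for $(2^{[K]},H)$, and let $\alpha_l$ be one for $(\mathcal L_l,-r_l)$. By Lemmas 2(a) and 3(a), $\lambda\cdot\alpha_0=\Phi$ and $\lambda\cdot\alpha_l=-\kappa_l$. For $l\ge1$,

$$\alpha_l(S)=-r_l(S)\ \text{ on }\mathcal L_{l+1},\qquad\alpha_l(S)<-r_l(S)\ \text{ on }\mathcal L_l\setminus\mathcal L_{l+1}.\tag{9}$$

**Remark 1 (Interpretation).** Narrowing the densities in $V_l$ from width $w_{l-1}$ to width $w_l$ costs $\kappa_l\theta_l$. The vector $\alpha_l$ divides this cost among the receivers. It leaves slack of order $\ln w_{l-1}$ in every constraint of $\mathcal L_l\setminus\mathcal L_{l+1}$, so only the densities in $V_{l+1}$ need further narrowing. Each repetition of this step introduces one more logarithm.

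**Lemma 6 (Achievability).** There are $a\in\mathbb R^K$ and a distribution $Q$ such that $\lambda\cdot a=\Lambda_n$ and $a(S)\le H^Q_\infty(S)+O(1)$ for all $S$.

*Proof.* **Step 1 (The distribution).** Let $G$ be the set of sequences in which every letter $x$ has a count within $2\sqrt n$ of $nP(x)$. Chebyshev's inequality gives $P^n(G)\ge3/4$. For large $n$, all outputs $y_S(\mathbf x)$ with $\mathbf x\in G$ are regular.

Choose a basis of $V_D$ and extend it successively to bases of $V_{D-1},\dots,V_1$. Let $\delta>0$ be a small constant, fixed in Step 3. Each basis function ranges over an interval of length $O(\sqrt n)$ on $G$. For a function added at stage $l$, cut this interval into pieces of length $\delta w_l$.

This partitions $G$ into $O(1/\Gamma([K]))$ cells, where $\ln\Gamma(S)=-\sum_l\theta_lr_l(S)$. Some cell $E$ therefore satisfies $P^n(E)=\Omega(\Gamma([K]))$. On $E$, every $\phi\in V_l$ varies by at most $C_0\delta w_l\|\phi\|$, with $C_0$ independent of $\delta$.

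Put $Q=P^n(\cdot\mid E)$. For $\mathbf v\in y_S(E)$, (7) gives

$$Q(y_S=\mathbf v)=\frac{\Pr\{\mathbf Y_S=\mathbf v\}\Pr\{\mathbf X\in E\mid\mathbf Y_S=\mathbf v\}}{P^n(E)}=O\Bigl(\frac{\Pr\{\mathbf Y_S=\mathbf v\}}{\Gamma(S)}\Bigr).$$

Consequently,

$$H_\infty^Q(S)\ge\min_Eh_S-\sum_l\theta_lr_l(S)-O(1).\tag{10}$$

**Step 2 (The message sizes).** Fix $\mathbf x^*\in E$. With $\eta$ from Lemma 3(b), put

$$b=n\alpha_0+\eta(\mathbf x^*)-n\,\mathbb E\,\eta(X),\qquad a=b+\sum_{l=1}^D\theta_l\alpha_l.$$

Then $\lambda\cdot b=n\Phi$, so $\lambda\cdot a=\Lambda_n$. Also, $b=n\alpha_0+O(\sqrt n)$, and $b(S)=h_S(\mathbf x^*)$ for $S\in\mathcal L_1$. By (10),

$$H_\infty^Q(S)-a(S)\ge\Bigl[\min_Eh_S-b(S)\Bigr]+\sum_{j=1}^D\theta_j\bigl[-r_j(S)-\alpha_j(S)\bigr]-O(1).\tag{11}$$

**Step 3 (The constraints).** There are three kinds of sets.

If $S\notin\mathcal L_1$, the first bracket in (11) is $n(H(S)-\alpha_0(S))+O(\sqrt n)$. This is positive of order $n$, while the sum is $O(\ln n)$.

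Next, let $S\in\mathcal L_l\setminus\mathcal L_{l+1}$ with $l<D$. Since $h_S\in V_l$, the first bracket is at least $-C_0\delta w_l\|h_S\|$. By (8) and (9), the terms with $j<l$ vanish and those with $j>l$ are $o(w_l)$. The term with $j=l$ is at least $cw_l$, where $c>0$ does not depend on $\delta$. A sufficiently small $\delta$ makes the total nonnegative for all such $S$.

Finally, if $S\in\mathcal L_D=\mathcal L_{D+1}$, the sum vanishes and the first bracket is $O(1)$.

In every case, the right side of (11) is bounded below by a constant. ∎

The converse shows that any code attaining $\Lambda_n$ must concentrate on windows of the same widths.

**Lemma 7 (Converse).** Every $(n,M_1,\dots,M_K,\epsilon)$ code satisfies $\sum_k\lambda_k\ln M_k\le\Lambda_n+O(1)$.

*Proof.* Put $a_k=\ln M_k$ and $\Delta=\Lambda_n-\lambda\cdot a$. We may assume $\Delta\le0$, and we must show that $|\Delta|=O(1)$. Take $Q$ from Lemma 1(a).

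**Step 1 (Deviations).** Define

$$b=a-\sum_{l=1}^D\theta_l\alpha_l,\qquad\zeta_S(\mathbf x)=h_S(\mathbf x)-b(S),\qquad\|\zeta\|_s=\max_{S\in\mathcal L_s}|\zeta_S|.$$

For $1\le s\le D$, apply Lemma 2(c) to the program defining $\mathcal L_s$. It gives positive multipliers $\mu_S$ on the nonempty members of $\mathcal L_s$. By Lemma 3(b), every $\mathbf x$ satisfies

$$\sum_{\emptyset\ne S\in\mathcal L_s}\mu_S\zeta_S(\mathbf x)=n\Phi-\lambda\cdot b=\Delta\le0.\tag{12}$$

Thus each positive $\zeta_S$ is at most a constant multiple of the absolute value of the most negative one. For some constant $c>0$,

$$\min_{S\in\mathcal L_s}\zeta_S(\mathbf x)\le-c\,\|\zeta(\mathbf x)\|_s.\tag{13}$$

**Step 2 (Successive confinement).** Put $E_0=\mathcal X^n$ and

$$E_s=\{\mathbf x\in E_{s-1}:\|\zeta(\mathbf x)\|_s\le A_sw_s\}.$$

We choose the constants $A_1,\dots,A_D$ in turn so that

$$Q(E_{s-1}\setminus E_s)\le\frac1{2D}.\tag{14}$$

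Suppose $A_1,\dots,A_{s-1}$ have been chosen. Partition $E_{s-1}$ into cells $F_\tau$ according to the integer vector $\tau=(\lfloor\zeta_S\rfloor)_{S\in\mathcal L_s}$. Since the $h_S$ with $S\in\mathcal L_l$ span $V_l$, each cell has widths $(w_1,\dots,w_{s-1},1)$, uniformly in $\tau$.

Fix $S\in\mathcal L_s$. Every $\mathbf v\in y_S(F_\tau)$ has probability at least $e^{-b(S)-\tau_S-1}$ under $P^n$, and at most $e^{-a(S)}/(1-\epsilon)$ under $Q$. By (6),

$$\ln Q(F_\tau)\le\tau_S+b(S)-a(S)-\sum_{l<s}\theta_lr_l(S)-r_s(S)\ln w_{s-1}+O(1).$$

Substitute the definition of $b$. By (9), the terms with $l<s$ cancel, leaving

$$\ln Q(F_\tau)\le\tau_S-\Bigl[\sum_{l\ge s}\theta_l\alpha_l(S)+r_s(S)\ln w_{s-1}\Bigr]+O(1).$$

For $s<D$, the bracket is $O(w_s)$ by (8). For $s=D$, it is zero, because $\theta_D=\ln w_{D-1}$ and $\alpha_D=-r_D$ on $\mathcal L_D=\mathcal L_{D+1}$. Minimizing over $S$ and using (13), we obtain in both cases

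$$Q(F_\tau)\le\exp\bigl(C_1w_s-c\|\tau\|_\infty\bigr),$$

where $C_1$ does not depend on $A_s$.

A cell meeting $E_{s-1}\setminus E_s$ has $\|\tau\|_\infty>A_sw_s-1$. The vectors $\tau$ lie in an integer lattice of fixed dimension, so summing over them gives

$$Q(E_{s-1}\setminus E_s)\le C_2\exp\bigl((C_1-cA_s/2)\,w_s\bigr),$$

with $C_2$ also independent of $A_s$. Since $w_s\ge1$, a sufficiently large constant $A_s$ gives (14).

**Step 3 (Conclusion).** By (14), $Q(E_D)\ge1/2$. Hence some $\mathbf x$ satisfies $\|\zeta(\mathbf x)\|_D\le A_D$. Evaluating (12) at this $\mathbf x$ with $s=D$ yields $|\Delta|=O(1)$. ∎

*Proof of Theorem 2.* Lemma 7 gives the upper bound in (3). Lemma 6 and Lemma 1(b), with $L=\max\{1,\ln(1/\epsilon)\}$, give the lower bound. Taking $L=1+n\ln|\mathcal X|$ instead gives the zero-error assertion. ∎

## V. Iterated Logarithms and Zero-Error Codes

### A. Iterated Logarithms of Every Depth

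The following construction shows that the sum in (3) cannot be truncated at a depth independent of $K$.

**Theorem 3.** For every $m\ge2$, there are a det-BC with $2m$ receivers and positive integer weights such that, for every fixed $\epsilon\in(0,1)$,

$$W_n(\lambda,\epsilon)=n\Phi+(m+1)\Bigl(-\frac{2m-1}{2}\ln n+\sum_{l=2}^m\ln^{(l)}n\Bigr)+O(1).$$

*Proof.* **Construction.** Each receiver $j\in B=[m]$ has weight $m+1$ and observes two bits $(p_j,q_j)$. Define the integer-valued functions

$$\sigma_0=p_1,\qquad\sigma_j=\sum_{i\le j}(p_i+q_i)\quad(1\le j\le m),$$

$$g_j=\sigma_{j-2}+p_j\quad(2\le j\le m),\qquad g_1=N+\sigma_m-\sum_{j=2}^mj\,g_j,$$

where the integer $N$ is large enough that $g_1\ge0$. For $1\le j\le m$, receiver $2m+1-j$ has weight $j$ and observes an integer $\omega_j\in[2^{g_j(p,q)}]$. The inputs are all tuples $(p,q,\omega)$ satisfying these conditions.

The sequence $\sigma_0,\sigma_1,g_2,\sigma_2,\dots,g_m,\sigma_m$ is triangular in the variables $p_1,q_1,\dots,p_m,q_m$. Its members are therefore linearly independent.

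**The densities.** By Definition 2, the $\omega_j$ are independent and uniform given $(p,q)$. The marginal of the bits is

$$P(p,q)\propto2^{\sum_jjg_j/(m+1)}\propto2^{\sigma_m/(m+1)}.$$

Thus the $2m$ bits are independent and equally biased. For $S\subseteq B$, the density $h_S$ equals $-\frac{\ln2}{m+1}\sum_{j\in S}(p_j+q_j)$ modulo constants.

Every $[k]$ with $k\ge m$ is a level set. In Lemma 3(b), we therefore have $\eta_{2m+1-j}=g_j\ln2$. If $S\in\mathcal L_l$, then $S\cap B\in\mathcal L_l$ and $h_S=h_{S\cap B}+\sum_{k\in S\setminus B}\eta_k$. Hence $V_l$ is spanned by the $g_j$ and by the $h_S$ with $S\in\mathcal L_l$ and $S\subseteq B$.

**The recursion.** We claim that, for $1\le l\le m$, a subset of $B$ belongs to $\mathcal L_l$ exactly when it contains $[l]$ or is disjoint from $[l]$. For $l=1$, this follows from independence and Lemma 2(d). Whenever the claim holds for $l$,

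$$V_l=\operatorname{span}\{\sigma_l,\dots,\sigma_m,g_2,\dots,g_m\},\qquad\dim V_l=2m-l.\tag{15}$$

Assume the claim for some $l<m$, and let $S\subseteq B$ lie in $\mathcal L_l$. By Lemma 2(d), $S\in\mathcal L_{l+1}$ exactly when $r_l(S)+r_l(B\setminus S)=\dim V_l$. Equivalently, $V_l$ must be invariant under the projection $\pi_S$ that deletes from a linear form the variables of receivers outside $S$. This condition is symmetric in $S$ and $B\setminus S$, so we may assume $S\supseteq[l]$. We examine the generators in (15).

- For $j\ge l$, the form $\pi_S\sigma_j$ is $\sigma_l$ plus some differences $\sigma_i-\sigma_{i-1}$ with $i>l$. It lies in $V_l$.
- For $2\le j\le l$, we have $\pi_Sg_j=g_j$.
- For $j\ge l+2$, both $\pi_S\sigma_{j-2}$ and $p_j=g_j-\sigma_{j-2}$ lie in $V_l$. So does $\pi_Sg_j$.
- The form $\pi_Sg_{l+1}$ equals $g_{l+1}$ if $l+1\in S$. Otherwise it equals $\sigma_{l-1}$, which is not in $V_l$.

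Thus $S\in\mathcal L_{l+1}$ exactly when $l+1\in S$, which proves the claim.

For $l\ge m$, the only members of $\mathcal L_l$ inside $B$ are $\emptyset$ and $B$, so $V_l=V_m$. Every level set contains $B$, and $V_l\subseteq\mathcal F_B$. Hence $\kappa_l=(m+1)(2m-\min\{l,m\})$, and Theorem 2 gives the result. ∎

### B. Zero-Error Codes for Degrees at Most Two

The zero-error loss in Theorem 1 can be removed when the neighborhood of each $\mathbf z$ is a binary cube. We use linear hashing, following the idea of additive coding for memories with defective cells [19].

**Theorem 4.** Suppose a two-receiver det-BC has $d_{Z,z}\le2$ for all $z$. For fixed $t\in(0,1)$, the maximum of $t\ln M_1+\ln M_2$ over zero-error codes is

$$nc_Z(t)-\frac{\nu_Z}2\ln n+O(1).$$

In particular, (4) holds for the Blackwell channel at $\epsilon=0$.

*Proof.* The upper bound follows from Theorem 1. For the lower bound, put $k=\lfloor nc_Z'(t)/\ln2\rfloor$. Under $P_t^n$, the number of degree-two letters in $\mathbf Z$ is binomial with mean $nc_Z'(t)/\ln2$. It equals $k$ with probability $\Omega(n^{-\nu_Z/2})$. Each sequence with exactly $k$ such letters has probability $2^{tk}e^{-nc_Z(t)}$, so the number of these sequences is

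$$\Omega\bigl(n^{-\nu_Z/2}\,2^{-tk}e^{nc_Z(t)}\bigr).\tag{16}$$

Choose independent uniform vectors $\rho_{i,y}\in\mathbb F_2^k$, and let receiver 1 decode $\mathbf y$ to $\sum_i\rho_{i,y_i}$. For each sequence $\mathbf z$ counted in (16), the image of its neighborhood is a coset of the span of $k$ independent uniform vectors. This image is all of $\mathbb F_2^k$ with probability $\prod_{j=1}^k(1-2^{-j})>1/4$.

Fix the vectors so that this happens for at least a quarter of those sequences, and use these sequences as the messages of receiver 2. Each can be sent together with any of the $M_1=2^k$ messages of receiver 1. The lower bound now follows from (16). ∎

## VI. Conclusion

For private messages and fixed average error probability in $(0,1)$, the degree sequences of a two-receiver det-BC determine its achievable message sizes up to constant factors at every blocklength. For any number of receivers and fixed positive weights, the optimal weighted sum of log message sizes has an expansion with bounded remainder. Its coefficients are given by a nested partition function and a finite sequence of ranks, and ties among the weights can produce iterated logarithms of any depth.

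Three questions remain open. The first is the value of the bounded term. The second is the zero-error coefficient of $\ln n$ for general det-BCs, for which Theorem 2 gives only an interval. The third is a formula for three or more receivers that, like Theorem 1, is uniform as weights approach one another.
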